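# Optimal Excess Risk Rates under Identifiability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with a convex Lipschitz loss when the only assumption on the distribution is that the model contains a Bayes predictor. Let $s_k$ be the largest margin at which the model shatters $k$ points. We construct an estimator whose excess risk is at most a constant times the root mean square of $s_1,\dots,s_n$, and is smaller still for smooth losses. Under misspecification it pays an additional $1+\omega$ times the approximation error. For the least absolute deviation (LAD) loss, the bound is optimal for every sequence $(s_k)$. It improves on Dudley's entropy integral, which we show to be unavoidable both for empirical risk minimization and for $\omega=0$. The proof rests on a localization scheme that needs no Bernstein condition.

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$, and let $\mathbb D=\{(X_i,Y_i)\}_{i=1}^n$ consist of independent copies of it. Consider a loss $\ell(y,a)$ that is convex and $\kappa$-Lipschitz in $a\in\mathbb R$. A Bayes predictor $f^*$ minimizes the conditional risk at every $x$, and the excess risk of a function $f$ is
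$$\mathcal E(f):=\mathbb E\big[\ell(Y,f(X))-\ell(Y,f^*(X))\big].$$
We call the problem identifiable in a class $\mathcal F$ if $\mathcal F$ contains a Bayes predictor. For the LAD loss this says only that a conditional median of $Y$ belongs to $\mathcal F$.

The classical guarantee for the empirical risk minimizer (ERM) is the global Rademacher average of $\mathcal F$. Let $\mathrm{fat}(\delta)$ be the fat-shattering dimension (Kearns & Schapire, 1994), and let $s_1\ge s_2\ge\cdots$ be its inverse sequence. After work by Alon et al. (1997), Bartlett & Long (1998) and Mendelson & Vershynin (2003), Rudelson & Vershynin (2006) bounded this average by a constant times the Dudley integral
$$D_n:=\frac1{\sqrt n}\sum_{k\le n}\frac{s_k}{\sqrt k}\asymp\frac1{\sqrt n}\int_0^\infty\sqrt{\mathrm{fat}(\delta)\wedge n}\;d\delta.\tag{1}$$
Local Rademacher averages (Koltchinskii & Panchenko, 2000; Bartlett et al., 2005) improve on (1) under a Bernstein condition. Offset Rademacher complexities (Liang et al., 2015; Kanade et al., 2022) improve on it when the loss is curved. For the square loss, Rakhlin et al. (2017) showed that a well-specified model can be easier to learn than a misspecified one. These arguments all need a lower bound on the growth of the risk, which identifiability does not provide for the LAD, quantile or Huber loss.

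Duan et al. (2023) sought to improve on the global bound from identifiability alone. Their starting point was that the conditional excess risk is nonnegative at every $x$. The $1/n$ rates they state for general Lipschitz losses do not hold (Remark 2.10), so the question of what identifiability gains was left open. We show that it replaces (1) by the square function
$$\Big(\frac1n\sum_{k\le n}s_k^2\Big)^{1/2}=\Big(\frac2n\int_0^\infty\delta\,\big(\mathrm{fat}(\delta)\wedge n\big)\,d\delta\Big)^{1/2}.\tag{2}$$
The dyadic scales add in $\ell_1$ in (1), and in $\ell_2$ in (2).

Our contributions are the following.

(i) We attain (2) for every convex Lipschitz loss and every bounded class, with no logarithmic factor. In particular, the rate is $n^{-1/2}$ whenever $\sum_k s_k^2<\infty$, even if the Dudley integral diverges.

(ii) We show that (2) is the best possible bound for the LAD loss, for every fat-shattering function. We also show that (1) is the right order for ERM, and for any estimator that must compete exactly with the best element of a misspecified class.

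(iii) We obtain a refinement in terms of the smoothness of the loss. For the LAD loss the gain over (1) is at most of order $\sqrt{\log n}$. For the Huber loss and $s_k=k^{-1/p}$ with $p>2$, the rate improves from $n^{-1/p}$ to the optimal $n^{-2/(2+p)}$.

### 1.1. Outlines

Section 2 gives the estimator and the upper and lower bounds. Sections 3 and 4 treat parametric and nonparametric models, and Section 5 concludes. All proofs are in Appendices A to C.

### 1.2. Notations

The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. The $\sigma_i$ are independent Rademacher variables, and $S_k:=(s_1^2+\dots+s_k^2)^{1/2}$. We set $\mathrm{clip}(u,\tau):=\max\{-\tau,\min\{u,\tau\}\}$ and $\mathrm{soft}(u,\tau):=u-\mathrm{clip}(u,\tau)$, acting coordinatewise on vectors. A subset of $\mathbb R^N$ is viewed as a function class on $\{1,\dots,N\}$. We assume the usual measurability of $\mathcal F$; countability suffices.

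## 2. Main Results

### 2.1. Offset Rademacher complexity on a band

**Definition 2.1 (Shattering numbers).** Points $x_1,\dots,x_k$ are $\delta$-shattered by $\mathcal F$ if there are levels $r_1,\dots,r_k$ such that, for each $e\in\{\pm1\}^k$, some $f\in\mathcal F$ satisfies $e_i(f(x_i)-r_i)\ge\delta$ for all $i$. Let $s_k(\mathcal F)$ be the supremum of those $\delta>0$ for which some $k$ points are $\delta$-shattered, and zero if there are none. For $A\subset\mathbb R^N$ and $t>0$, put
$$V(t,A):=\Big(\sum_{k:\,s_k(A)>0}s_k(A)^2\,e^{-t/s_k(A)}\Big)^{1/2}.$$

The exponential factor softly discards the scales below $t$.

**Definition 2.2 (Band and rounding).** A band is a family of intervals $I_i=[h_i-\gamma_i,h_i+\gamma_i]$, $i\le N$, with $\gamma_i>0$. Its offset is
$$b(f):=\sum_{i=1}^N\Big(1+\frac{|f_i-h_i|}{\gamma_i}\Big).$$
A $\theta$-rounding of $A\subset\mathbb R^N$ is a map $f\mapsto\tilde f$ with $\tilde f_i=(1-\theta_i)f_i+\theta_iz_i$, where $\theta_i\in[0,\theta]$ and $z_i\in I_i$ may depend on $f$.

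**Theorem 2.3 (Offset complexity after rounding).** *Let $A\subset\mathbb R^N$ be finite, $\theta\in(0,1)$ and $t>0$. For every band with $\min_i\gamma_i\ge576t/\theta$, there is a $\theta$-rounding such that, for all $\lambda>0$,*
$$\mathbb E\max_{f\in A}\Big\{\sum_{i=1}^N\sigma_i(\tilde f_i-h_i)-\lambda b(f)\Big\}\le\frac{C_\theta V(t,A)^2}{\lambda}.$$

### 2.2. Excess risk bound

**Assumption 2.4.** The loss is convex and $\kappa$-Lipschitz in its second argument, $\mathcal F$ maps into $[-B,B]$, and a Bayes predictor $f^*$ exists. Thus the inner excess risk
$$g(x;a):=\mathbb E\big[\ell(Y,a)-\ell(Y,f^*(x))\mid X=x\big]$$
is nonnegative. We do not require $f^*\in\mathcal F$.

We measure the smoothness of the loss by
$$w(t):=\sup_{y,a}\big\{\ell(y,a+t)+\ell(y,a-t)-2\ell(y,a)\big\}\le2\kappa t.$$

We now describe the estimator, with the loss scaled so that $\kappa=1$. Fix $\omega\in(0,1]$ and $t>0$, and put
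$$\epsilon=\omega/120,\qquad t'=\lceil576/\epsilon^2\rceil\,t,\qquad N=n+1.$$
To predict at $x$, insert $x$ at a uniformly random position $j$ among the training covariates. Let $A$ be the restriction of $\mathcal F$ to these $N$ points, with values rounded towards zero to a grid of mesh $\zeta$. Set $\lambda=w(t')+V(t,A)/\sqrt N$. The mesh $\zeta$ and the number of rounds $T$ are fixed in Appendix A.2.

Start from $U=\{1,\dots,N\}$, $h=0$ and $\gamma_i=B+t'$. For $r=T,T-1,\dots,1$, do the following.

1. Put each $i\in U\setminus\{j\}$ into a set $S$ independently with probability $p=2^{-r-1}$, and remove $S$ from $U$.
2. Take the $\epsilon^2$-rounding given by Theorem 2.3, and define
$$Q(f):=\frac{1-p}{p}\sum_{i\in S}\big[\ell(Y_i,\tilde f_i)-\ell(Y_i,h_i)\big]+\epsilon\lambda b(f).$$
3. For a distribution $\pi$ on $A$, let $m_i:=\mathbb E_{f\sim\pi}\tilde f_i$ and $\Gamma_i:=\frac12\mathbb E_{f,f'\sim\pi}|\tilde f_i-\tilde f'_i|$, with $f,f'$ independent. Choose $\pi$ to minimize
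$$\mathbb E_\pi Q-\lambda\sum_{i=1}^N\log(\Gamma_i+\epsilon\gamma_i).\tag{3}$$
4. Replace $I_i$ by the smallest interval containing the four points $m_i\pm\Gamma_i$ and $(1-\epsilon)m_i+\epsilon(h_i\pm\gamma_i)$, extended by $t'$ at both ends.

The prediction $\hat f_n(x)$ is the last value of $m_j$, averaged over the internal randomness.

**Theorem 2.5 (Excess risk bound).** *Under Assumption 2.4, for every $\omega\in(0,1]$ and $t>0$,*
$$\mathbb E_{\mathbb D}\,\mathcal E(\hat f_n)\le(1+\omega)\inf_{f\in\mathcal F}\mathcal E(f)+C_\omega\Big\{w(t)+\frac{\kappa\,\mathbb E V(t,\mathcal F|_{\mathbb X})}{\sqrt n}\Big\},$$
*where $\mathcal F|_{\mathbb X}$ is the restriction of $\mathcal F$ to $n+1$ independent copies of $X$.*

As $t\downarrow0$, the limit of the term in braces is at most $\sqrt2\,\kappa$ times (2).

*Remark 2.6.* Because $g$ is convex and nonnegative, rounding costs only a small fraction of the risk of the band. After rounding, each point matters mainly at the scale of its own interval. The scales therefore share the sample, whereas in ordinary chaining each scale is charged for all $n$ points. The logarithm in (3) keeps the next band wide enough to nearly contain every good predictor.

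This step borrows from the equivalence theorem of optimal design (Kiefer & Wolfowitz, 1960) and from $Q$-aggregation (Dai et al., 2012). Iterated localization goes back to Koltchinskii & Panchenko (2000), and the insertion of the test point to Haussler et al. (1994).

### 2.3. Optimality

Let $\mathcal M_n(\mathcal F):=\inf_{\hat f}\sup\mathbb E\,\mathcal E(\hat f)$. The infimum is over all estimators, and the supremum is over all distributions identifiable in $\mathcal F$. Fix any nonincreasing sequence $s=(s_k)$ of nonnegative numbers with $s_1>0$. Let $\mathcal M_n(s)$ be the supremum of $\mathcal M_n(\mathcal F)$ over bounded classes with $s_k(\mathcal F)\le s_k$ for all $k$.

**Theorem 2.7 (Lower bound).** *Let $\ell(y,a)=\rho(y-a)$, where $\rho$ is convex and is affine outside a bounded interval, with slope $-\kappa_-<0$ on the left and $\kappa_+>0$ on the right. Put $\kappa=\kappa_-\vee\kappa_+$. Then, with $c$ depending only on $\kappa_-/\kappa_+$,*
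$$\mathcal M_n(s)\ge c\,\max_k\min\Big\{w(s_k),\frac{\kappa S_k}{\sqrt n}\Big\}.\tag{4}$$
*For the LAD and quantile losses, every bounded class also satisfies $\mathcal M_n(\mathcal F)\ge c\max_{k\le n}s_k(\mathcal F)\sqrt{k/n}$.*

**Corollary 2.8 (Exact rates).**

*(i) For the LAD loss, and for the quantile loss at a fixed level, $\mathcal M_n(s)\asymp S_n/\sqrt n$ for all $s$ and $n$.*

*(ii) Take any loss in Theorem 2.7. Suppose that $w(s_1)\ge\kappa s_1/\sqrt n$ and that $s_{2k}\le\vartheta s_k$ for all $k$ and some $\vartheta<1$. Then (4) is sharp up to a factor depending only on $\vartheta$ and $\kappa_-/\kappa_+$.*

The next theorem shows that both the new estimator and the slack $\omega>0$ are needed.

**Theorem 2.9 (Necessity of the Dudley integral).** *Take the LAD loss and $n\ge4$. For every $s$ there is a finite class $\mathcal F$ with $s_k(\mathcal F)\le s_k$ for all $k$, such that:*

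*(i) for every estimator $\hat f$, some distribution gives $\mathbb E\,\mathcal E(\hat f)-\inf_{f\in\mathcal F}\mathcal E(f)\ge cD_n-Cs_1/\sqrt n$;*

*(ii) for some distribution identifiable in $\mathcal F$, every ERM has expected excess risk at least $cD_n-Cs_1/\sqrt n$.*

Part (ii) is in the spirit of the examples of Birgé & Massart (1993).

*Remark 2.10.* Theorem 2.7 with $k=1$ gives an $n^{-1/2}$ lower bound for the LAD loss in a one-dimensional linear model. Bounds of this kind are classical; see Audibert (2009). It contradicts Corollary 3.6 and Lemma 4.8 of Duan et al. (2023). The proofs of their Theorems 3.3 and 4.2 bound an expectation evaluated at the ERM by a supremum of expectations over fixed functions. That step fails because the ERM depends on the responses. Their Theorems 2.1 and 2.3 are not affected.

## 3. Applications in Parametric Models

When a single scale dominates, (1) and (2) agree, and we recover the classical rate.

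**Corollary 3.1 (Linear and sparse linear models).** *Let $\mathcal F$ consist of functions $x\mapsto\varphi(x)^T\beta$ bounded by $B$, where $\beta\in\mathbb R^d$ has at most $k$ nonzero entries. For every convex $\kappa$-Lipschitz loss,*
$$\mathcal M_n(\mathcal F)\le C\kappa B\sqrt{k\log(ed/k)/n}.$$
*For the LAD loss and $k\log(ed/k)\le n$, some such class has minimax risk of this order.*

Faster rates for sparse LAD regression therefore need assumptions beyond identifiability.

## 4. Applications in Nonparametric Models

### 4.1. Nonparametric regression models

**Corollary 4.1.** *Suppose that $s_k(\mathcal F)=\mathcal O(k^{-1/p})$ and $w(t)=\mathcal O(t^q)$ with $q\in[1,2]$. For a suitable $t$, the remainder in Theorem 2.5 is at most of order*
$$n^{-1/2}\ \ (p<2),\qquad\sqrt{\frac{\log n}{n}}\ \ (p=2),\qquad n^{-\frac{q}{p+2q-2}}\ \ (p>2).$$
*This applies with $p=d/\varsigma$ to a Hölder ball of smoothness $\varsigma$ on $[0,1]^d$.*

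The LAD and quantile losses have $q=1$, and the Huber loss has $q=2$. Table 1 compares the resulting rates with (1). Its last two columns are optimal by Corollary 2.8.

*Table 1.* Worst-case rates for given shattering numbers.

| $s_k$ | Dudley integral (1) | LAD, identifiable | Huber, identifiable |
|---|---|---|---|
| $k^{-1/2}/\log(k+1)$ | $\log\log n/\sqrt n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $k^{-1/2}$ | $\log n/\sqrt n$ | $\sqrt{\log n/n}$ | $\sqrt{\log n/n}$ |
| $k^{-1/p}$, $p>2$ | $n^{-1/p}$ | $n^{-1/p}$ | $n^{-2/(2+p)}$ |

The bound can beat the Rademacher average itself, even for a classical model.

**Corollary 4.2.** *Let $\mathcal F$ be the unit Hölder ball of smoothness $1/2$ on $[0,1]$. Its Rademacher average under the uniform design is at least $c\log n/\sqrt n$. For the LAD loss and $n\ge2$, however, $\mathcal M_n(\mathcal F)\le C\sqrt{\log n/n}$.*

### 4.2. Nonparametric classification models

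The hinge loss has $w(t)=t$ and the logistic loss has $w(t)\le t^2/4$, so Corollary 4.1 covers both. For a Hölder logit with $\varsigma<d/2$, it gives the excess logistic risk $\mathcal O(n^{-2\varsigma/(2\varsigma+d)})$ under any design. The proof uses no lower bound on the curvature, so no factor $e^B$ appears.

## 5. Conclusion and Further Work

For convex Lipschitz losses, identifiability replaces the Dudley integral by a square function, and for the LAD loss no better bound in terms of fat-shattering exists.

Three questions remain. For an individual class, our upper and lower LAD bounds can differ by a factor of order $\sqrt{\log n}$. Our estimator is improper and is not computationally efficient. Finally, nonconvex losses such as the Cauchy loss are not covered.

## A. Proofs in Section 2

We use two standard facts. The first is the finite-class offset bound (Liang et al., 2015): for finite $E\subset\mathbb R^N$ and $\beta>0$,
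$$\mathbb E\max_{e\in E}\{\langle\sigma,e\rangle-\beta\|e\|_2^2\}\le\frac{\log|E|}{2\beta}.\tag{A.1}$$
The second is contraction with an additive term (Meir & Zhang, 2003): for finitely many vectors $u^f$, arbitrary numbers $c_f$, and $L$-Lipschitz functions $\phi_i$,
$$\mathbb E\max_f\Big\{\sum_i\sigma_i\phi_i(u^f_i)-c_f\Big\}\le\mathbb E\max_f\big\{L\langle\sigma,u^f\rangle-c_f\big\}.\tag{A.2}$$

### A.1. Proof of Theorem 2.3

We first prove a packing bound whose margin does not depend on the exceptional mass $\eta$. The argument follows Alon et al. (1997), Mendelson & Vershynin (2003) and Rudelson & Vershynin (2006).

**Lemma A.1.** *Let $\mu$ be a probability on a finite set $\Omega$, and let $a,\eta\in(0,1/2]$. Let $H\subset[-1,1]^\Omega$ be finite, with $\mu(|v-v'|>a)>\eta$ for all distinct $v,v'\in H$. If every $(a/8)$-shattered set has at most $d$ points, then $\log|H|\le Cd\log^2(1/(a\eta))$.*

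*Proof.* We may assume $M:=|H|\ge2$, so that $d\ge1$. Draw $l=\lceil16\log M/\eta\rceil$ points independently from $\mu$. By Chernoff's inequality and a union bound, there is a draw on which every pair in $H$ differs by more than $a$ in at least $\eta l/2$ positions. Fix this draw.

Let $\mathcal L=(a/4)\mathbb Z\cap[-1,1]$, so that $|\mathcal L|\le9/a$. For $H'\subset H$, let $\Sigma(H')$ count the pairs $(J,r)$, with $J\subset\{1,\dots,l\}$ and $r\in\mathcal L^J$, that $H'$ shatters with margin $a/8$ at the levels $r$. The empty pair is included.

Suppose $|H'|\ge2$. Two independent uniform elements of $H'$ are distinct with probability at least $1/2$. Hence, at some position $i$, they differ by more than $a$ with probability at least $\eta/4$. By the pigeonhole principle there is $r_0\in\mathcal L$ such that both sets
$$H'_\pm:=\{v\in H':\pm(v_i-r_0)\ge a/8\}$$
have at least $\varrho|H'|$ elements, where $\varrho=a\eta/72$.

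If both sets shatter $(J,r)$, then $i\notin J$, since otherwise both $r_i>r_0$ and $r_i<r_0$. In that case the extension of $(J,r)$ by $(i,r_0)$ is shattered by $H'$ but by neither $H'_+$ nor $H'_-$. Therefore
$$\Sigma(H')\ge\Sigma(H'_+)+\Sigma(H'_-).$$
Induction gives $\Sigma(H)\ge M^\alpha$ with $\alpha=\log2/\log(1/\varrho)$.

A shattered set of positions cannot repeat a point, so $\Sigma(H)\le\big(9e(l\vee d)/(ad)\big)^d$. With $y=\log M/d$ and $L=\log(1/(a\eta))$, the two bounds give $y\le CL\big(L+\log(1+y)\big)$. Hence $y\le C'L^2$. □

*Proof of Theorem 2.3.* Put $a=\theta/72$.

**Step 1: layers.** Let $\tau$ range over the integer powers of $2$, and let $\tau_i$ be the one with $\gamma_i\le\tau_i<2\gamma_i$. For $u=f-h$, define
$$u_i^\tau:=\begin{cases}0,&\tau<\tau_i,\\ \mathrm{clip}(u_i,\tau),&\tau=\tau_i,\\ \mathrm{clip}(u_i,\tau)-\mathrm{clip}(u_i,\tau/2),&\tau>\tau_i.\end{cases}$$
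Then $u=\sum_\tau u^\tau$. Since $u_i^\tau\ne0$ implies $\tau\le\tau_i\vee2|u_i|$, we have
$$\sum_{\tau:\,u^\tau_i\ne0}\tau\le4(\gamma_i+|u_i|).\tag{A.3}$$

On $\Omega_\tau=\{i:\tau_i\le\tau\}$, define the measure $\mu_\tau(i)=\tau_i/\tau$, and let $M_\tau$ be its total mass. For a vector $v$ supported on $\Omega_\tau$, put $n_\tau(v)=\sum_{i:v_i\ne0}\tau/\tau_i$. Then $\sum_\tau M_\tau\le2N\le2b(f)$, and (A.3) gives
$$\sum_\tau\big(M_\tau+n_\tau(u^\tau)\big)\le6\,b(f).\tag{A.4}$$

**Step 2: nets in one layer.** Fix $\tau\ge\min_i\tau_i$, and let $H=\{u^\tau:f\in A\}$. Each $u_i^\tau$ is a nondecreasing $1$-Lipschitz function of $f_i$, bounded by $\tau$. So any set that $H$ $\delta$-shatters is also $\delta$-shattered by $A$, and has at most $d(\delta):=\#\{k:s_k(A)\ge\delta\}$ points.

For $j\ge0$, let $a_j=2^{-j}a$ and $\eta_j=\exp(-2^{j+3})$. Scan $H$ in order of increasing $n_\tau$. Keep $v$ if $\mu_\tau(|v-v'|>a_j\tau)>\eta_jM_\tau$ for every $v'$ kept earlier. Call the resulting set $H_j$. Every $v\in H$ then has an approximant $v^{(j)}\in H_j$ with
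$$\mu_\tau\big(|v-v^{(j)}|>a_j\tau\big)\le\eta_jM_\tau,\qquad n_\tau(v^{(j)})\le n_\tau(v).\tag{A.5}$$
For large $j$ we have $v^{(j)}=v$. By Lemma A.1,
$$\log|H_j|\le C_\theta4^jd(a_j\tau/8).$$

**Step 3: a chain with sparse links.** Put
$$e_0=v^{(0)},\qquad e_j=\mathrm{soft}\big(v^{(j)}-v^{(j-1)},3a_j\tau\big)\ \ (j\ge1),\qquad\bar v=\sum_{j\ge0}e_j.$$
Then $\|\bar v-v\|_\infty\le3a\tau$.

For $j\ge1$ we have $3a_j=a_j+a_{j-1}$. So (A.5) shows that the support of $e_j$ has $\mu_\tau$-mass at most $2\eta_{j-1}M_\tau$, and that $n_\tau(e_j)\le2n_\tau(v)$. By the Cauchy–Schwarz inequality, this support has at most $(4\eta_{j-1}M_\tau n_\tau(v))^{1/2}$ points. Since $\|e_j\|_\infty\le2\tau$,
$$\|e_j\|_2^2\le4\tau^2e^{-2^{j+1}}\big(M_\tau+n_\tau(v)\big).$$
The same bound holds for $j=0$, because $\|e_0\|_2^2\le\tau^2(M_\tau n_\tau(v))^{1/2}$.

The link $e_j$ takes at most $|H_j||H_{j-1}|$ values, with $|H_{-1}|:=1$. Apply (A.1) to it with $\beta_j=\lambda2^{-j-1}e^{2^{j+1}}/(4\tau^2)$, and sum over $j$. This gives
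$$\mathbb E\max_{v\in H}\big\{\langle\sigma,\bar v\rangle-\lambda(M_\tau+n_\tau(v))\big\}\le\frac{C_\theta}{\lambda}\sum_{j\ge0}8^je^{-2^{j+1}}\tau^2d(a_j\tau/8).\tag{A.6}$$
By (A.2), this bound remains true with $\bar v$ replaced by $P_\tau(v):=\mathrm{soft}(\bar v,3a\tau)$. The vector $P_\tau(v)$ is within $6a\tau$ of $v$ and vanishes wherever $v$ does.

**Step 4: summing the layers.** The index $k$ is counted in $d(a_j\tau/8)$ only if $\tau\le2^{j+3}s_k(A)/a$. Since $\tau\ge\min_i\gamma_i\ge8t/a$, this also forces $2^j\ge t/s_k(A)$. Hence the right side of (A.6), summed over $\tau$, is at most
$$\frac{C_\theta}\lambda\sum_ks_k(A)^2\sum_{j\ge0:\,2^j\ge t/s_k(A)}32^je^{-2^{j+1}}\le\frac{C'_\theta V(t,A)^2}{\lambda}.$$
Let $\bar u=\sum_\tau P_\tau(u^\tau)$. By (A.4), for every $\lambda>0$,
$$\mathbb E\max_{f\in A}\{\langle\sigma,\bar u\rangle-6\lambda b(f)\}\le C'_\theta V(t,A)^2/\lambda.\tag{A.7}$$

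By (A.3), $|\bar u_i-u_i|\le\alpha(\gamma_i+|u_i|)$ with $\alpha=24a=\theta/3$. Thus $\bar u_i=(1+\alpha_1)u_i+\alpha_2\gamma_i$ for some $|\alpha_1|,|\alpha_2|\le\alpha$.

Set $\tilde f=h+\bar u/(1+2\alpha)$. Then $\tilde f_i=(1-\theta_i)f_i+\theta_iz_i$, where
$$\theta_i=\frac{2\alpha-\alpha_1}{1+2\alpha}\in(0,\theta],\qquad z_i=h_i+\frac{\alpha_2\gamma_i}{2\alpha-\alpha_1}\in I_i.$$
So $f\mapsto\tilde f$ is a $\theta$-rounding, and it does not depend on $\lambda$. Rescaling $\lambda$ in (A.7) finishes the proof. □

### A.2. Proof of Theorem 2.5

*Proof.* Let $\kappa=1$. If $w(t)=0$, the loss is affine and $g\equiv0$, so we assume $w(t)>0$. For an integer $K$, a second difference of step $Kt$ is a sum of $K^2$ second differences of step $t$. Hence $w(t')\le C_\omega w(t)$.

Rounding to the grid raises each shattering number by at most $\zeta$. The function $s\mapsto s^2e^{-t/s}$ is increasing and uniformly continuous on bounded sets. We can therefore fix $\zeta\le w(t)$ so small that, for every sample,
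$$V(t,A)\le V(t,\mathcal F|_{\mathbb X})+w(t)\sqrt N.$$
Fix $T$ such that $8^{1-T}(2B+t')\le w(t)$.

We first analyze the procedure on $N$ labeled observations, with no index protected from selection. Condition on the covariates and write $G_i(a)=g(X_i;a)$. Each $G_i$ is convex, nonnegative and $1$-Lipschitz. Nonnegativity gives
$$G_i(a\pm t')\le2G_i(a)+w(t').\tag{A.8}$$
Fix a comparator $f\in A$, and put $R=\sum_{i\le N}G_i(f_i)$. At the start of a round, define
$$W:=\sum_{i\in U}\max_{I_i}G_i,\qquad\Phi:=W+\lambda b(f).$$
We write $U',h',\gamma',b',W',\Phi'$ for the values at the end of the round, and $R'(v):=\sum_{i\in U'}G_i(v_i)$.

**Step 1: the sampling error.** For $i\in U$, let
$$\xi_i(a)=\frac{1-p}p1_{\{i\in S\}}\big[\ell(Y_i,a)-\ell(Y_i,h_i)\big]-1_{\{i\notin S\}}\big[G_i(a)-G_i(h_i)\big],$$
and let $\xi_i=0$ for $i\notin U$. No response indexed by $U$ has been used so far. Given the earlier rounds, the $\xi_i$ are therefore independent, centered and $(1/p)$-Lipschitz. For $v\in A$,
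$$Q(v)=R'(\tilde v)-R'(h)+\sum_i\xi_i(\tilde v_i)+\epsilon\lambda b(v).$$
Put $Z_\pm=\max_{v\in A}\{\pm\sum_i\xi_i(\tilde v_i)-\epsilon\lambda b(v)\}$ and $Z=Z_++Z_-$. Symmetrization with an independent copy of $(\xi_i)$, followed by (A.2) and Theorem 2.3, yields
$$\mathbb EZ\le2\,\mathbb E\max_{v\in A}\Big\{\frac2p\langle\sigma,\tilde v-h\rangle-\epsilon\lambda b(v)\Big\}\le\frac{C_\omega V(t,A)^2}{p^2\lambda}\le\frac{C_\omega\lambda N}{p^2}.\tag{A.9}$$
By convexity and nonnegativity, $R'(\tilde f)\le R'(f)+\epsilon^2W$. Writing $R_\pi=\mathbb E_{v\sim\pi}R'(\tilde v)$, we obtain
$$Q(f)-\mathbb E_\pi Q\le R'(f)-R_\pi+\epsilon^2W+2\epsilon\lambda b(f)+Z.\tag{A.10}$$

**Step 2: the new band nearly contains $f$.** Move $\pi$ towards the point mass at $f$. The derivative of $\Gamma_i$ in this direction is
$$\mathbb E_{v\sim\pi}|\tilde f_i-\tilde v_i|-2\Gamma_i\ge|\tilde f_i-m_i|-2\Gamma_i.$$
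Since $\pi$ minimizes (3),
$$\lambda\sum_i\frac{|\tilde f_i-m_i|}{\Gamma_i+\epsilon\gamma_i}\le Q(f)-\mathbb E_\pi Q+2\lambda N.$$
The new interval contains $m_i$ and has half-width $\gamma_i'\ge\Gamma_i\vee\epsilon\gamma_i$. Also $|\tilde f_i-f_i|\le\epsilon^2(\gamma_i+|f_i-h_i|)$. Therefore
$$b'(f)\le2N+2\sum_i\frac{|\tilde f_i-m_i|}{\Gamma_i+\epsilon\gamma_i}+\epsilon\,b(f).$$
Combining these two bounds with (A.10) gives
$$R_\pi+\frac\lambda2b'(f)\le R'(f)+3\epsilon\Phi+Z+3\lambda N.\tag{A.11}$$

**Step 3: the new band has small risk.** The points $m_i\pm\Gamma_i$ are the expected maximum and minimum of two independent draws of $\tilde v_i$. By Jensen's inequality,
$$G_i(m_i+\Gamma_i)+G_i(m_i-\Gamma_i)\le2\,\mathbb E_\pi G_i(\tilde v_i).$$
At the other two points, $G_i$ is at most $\mathbb E_\pi G_i(\tilde v_i)+\epsilon\max_{I_i}G_i$. Together with (A.8), this shows that
$$W'\le4R_\pi+2\epsilon W+\lambda N.$$
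By (A.11),
$$\Phi'\le4R+14\epsilon\Phi+4Z+13\lambda N.$$

**Step 4: iteration.** Let $\Phi_r$ be the value of $\Phi$ at the start of round $r$. Since $14\epsilon\le1/8$, (A.9) gives
$$\mathbb E\Phi_{r-1}\le\tfrac18\mathbb E\Phi_r+4R+C_\omega4^r\lambda N.$$
Initially, $\Phi_T\le R+(2B+t')N+2\lambda N$. Summing the geometric series and using the choice of $T$, we get
$$\mathbb E\Phi_1\le5R+C_\omega\lambda N.$$
Each index remains unselected with probability $q=\prod_r(1-2^{-r-1})\ge1/2$. In the last round, Jensen's inequality and (A.11) give
$$\mathbb E\sum_{i\in U'}G_i(m_i)\le\mathbb ER_\pi\le(q+15\epsilon)R+C_\omega\lambda N.\tag{A.12}$$

**Step 5: the test point.** The selections are independent across indices and independent of the data. Conditioned on $j$ never being selected, the procedure is thus exactly that of Section 2.2 with test point $X_j$.

Divide (A.12) by $qN$ and average over the covariates. By exchangeability and Jensen's inequality, the left side is then at least $\mathbb E\,\mathcal E(\hat f_n)$. Let the comparator be the grid rounding of any $f\in\mathcal F$. Since $30\epsilon\le\omega$,
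$$\mathbb E\,\mathcal E(\hat f_n)\le(1+\omega)\big(\mathcal E(f)+\zeta\big)+C_\omega\mathbb E\lambda.$$
The choices of $\zeta$ and $\lambda$ give the result. □

### A.3. Proofs of Theorem 2.7 and Corollary 2.8

*Proof of Theorem 2.7.* Constants here may depend on $\kappa_-/\kappa_+$.

**A pair of conditional laws.** Fix $\delta>0$. Let $\Lambda=\Lambda(\delta)$ be the supremum of the mass that the measure $\rho''$ gives to an open interval of length $\delta/2$. An open interval of length $2\delta$ has mass at most $5\Lambda$, so $w(\delta)\le5\delta\Lambda$.

Choose $y_1,y_2$ so that $\phi(u)=\frac12[\rho(y_1-u)+\rho(y_2-u)]$ has $\phi''$-mass at least $\Lambda/4$ in each of $(-\delta,-\delta/2)$ and $(\delta/2,\delta)$. Let $p_-$ be the right derivative of $\phi$ at $-\delta$, and $p_+$ its left derivative at $\delta$. Then $0\le p_+-p_-\le5\Lambda$.

Take $L>|y_1|\vee|y_2|$ so large that $u\mapsto\rho(\pm L-u)$ is affine on $[-2\delta,2\delta]$. For $0<\alpha\le\alpha_0:=(\kappa_-\wedge\kappa_+)/(4\kappa)$, let $P_\pm$ put:

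- mass $\alpha/2$ at each of $y_1$ and $y_2$;
- mass $a_\pm=\big((1-\alpha)\kappa_-+\alpha p_\pm\big)/(\kappa_-+\kappa_+)$ at $L$;
- the remaining mass at $-L$.

Both outer masses are at least $\alpha_0$. Hence the squared Hellinger distance between $P_+$ and $P_-$ is at most $C(\alpha\Lambda/\kappa)^2$.

By the choice of $a_\pm$, the point $\pm\delta$ minimizes the risk under $P_\pm$. The corresponding inner excess risks satisfy, for $|u|\le\delta$,
$$G_+(u)+G_-(u)=\alpha\int_{(-\delta,\delta)}|u-v|\,\phi''(dv)\ge\frac{\alpha\delta\Lambda}{8}.$$
By monotonicity outside $[-\delta,\delta]$, the lower bound holds for all $u$.

**The hypercube.** Fix $k$ with $s_k>0$, and let $\mathcal F=\prod_{i\le k}\{-s_i,s_i\}$ on $\{1,\dots,k\}$. Its shattering numbers are $s_1,\dots,s_k,0,\dots$. Give point $i$ the mass $\mu_i=s_i^2/S_k^2$. At that point use $P_+$ or $P_-$ with
$$\delta=s_i,\qquad\alpha_i=\min\Big\{\alpha_0,\frac{c\kappa}{\Lambda(s_i)\sqrt{n\mu_i}}\Big\}.$$
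All $2^k$ distributions are identifiable in $\mathcal F$. For small $c$, changing one sign changes the law of the sample by at most $1/2$ in total variation. Assouad's argument then gives
$$\mathcal M_n(\mathcal F)\ge\frac1{32}\sum_{i\le k}\mu_i\alpha_is_i\Lambda(s_i)\ge c\min\Big\{w(s_k),\frac{\kappa S_k}{\sqrt n}\Big\}.$$

**Arbitrary classes.** For the LAD and quantile losses, $y_1,y_2\in(-\delta,\delta)$. Every point of $[\delta,L]$ is then optimal under $P_+$, and every point of $[-L,-\delta]$ is optimal under $P_-$.

Suppose that $\mathcal F$ $\delta$-shatters $k\le n$ points. Translate the laws by the shattering levels and take $L\ge2B$. The shattering functions are then Bayes predictors, and the same argument gives $\mathcal M_n(\mathcal F)\ge c\delta\sqrt{k/n}$. Adding an atom of mass $o(1/n)$ at each Bayes value makes it unique without affecting the bound. □

*Proof of Corollary 2.8.* (i) The upper bound is Theorem 2.5 with $t\downarrow0$.

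For the lower bound, note that $w(t)\asymp t$. Let $K\le n$ be the largest index with $s_K\ge S_K/\sqrt n$. If $K=n$, use (4) with $k=n$. Otherwise $S_n/\sqrt n\le S_K/\sqrt n+s_{K+1}$, and (4) with $k=K$ and $k=K+1$ controls the two terms.

(ii) Let $K\ge1$ be the largest index with $w(s_K)\ge\kappa S_K/\sqrt n$. Take $t=s_{K+1}$, letting $t\downarrow0$ if this is zero. Splitting the indices $k>K$ into dyadic blocks gives
$$V(t,\mathcal F|_{\mathbb X})^2\le S_K^2+(K+1)t^2\sum_{j\ge0}2^je^{-\vartheta^{-j}}\le C_\vartheta S_K^2.$$
Theorem 2.5 bounds the risk by $C_\vartheta\{w(s_{K+1})+\kappa S_K/\sqrt n\}$. These two terms are the minima in (4) at $k=K+1$ and $k=K$. □

### A.4. Proof of Theorem 2.9

*Proof.* We may assume $B:=s_{16}>0$, since otherwise the claimed bounds are nonpositive. Let $J=\lfloor\log_4n\rfloor$ and $d_j=4^j$. Choose $a_1,\dots,a_J\ge0$ with $\sum_{i\ge j}a_i=s_{4^{j+1}}$ for $j\le J$.

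Let $X$ have independent Rademacher coordinates $X^{j,u}$, for $j\le J$ and $u\le2^{d_j}$. The class $\mathcal F$ consists of the constant $-B$ and the functions
$$f_v(X)=\sum_{j\le J}a_jX^{j,v_j},\qquad v=(v_1,\dots,v_J).$$

All these functions are bounded by $B$, so $s_k(\mathcal F)\le s_k$ for $k<16$. Now let $4^j\le k<4^{j+1}$ with $j\ge2$. Among any $2^k$ functions in $\mathcal F$, two have the form $f_v,f_{v'}$ with $v_i=v_i'$ for all $i<j$. These two differ by at most $2s_{4^{j+1}}\le2s_k$ everywhere. Hence $s_k(\mathcal F)\le s_k$ for all $k$.

(i) Let $Y\in\{\pm B\}$ with
$$\mathbb E[Y/B\mid X]=\eta_v(X):=\sum_jm_jX^{j,v_j},\qquad m_j=\frac{2^j}{8\sqrt n}.$$
Then $|\eta_v|\le1/4$. Clipping to $[-B,B]$ can only improve an estimator, and $|Y-a|=B-aY/B$ on that interval. Therefore
$$\mathcal E(\hat f)-\mathcal E(f_v)=\sum_ja_jm_j-\mathbb E_X[\eta_v\hat f].$$

Draw $v$ uniformly, and let $\pi_j$ be the posterior of $v_j$. By orthonormality of the coordinates of $X$, the last term has expectation at most
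$$B\sum_jm_j\,\mathbb E\|\pi_j\|_2\le B\sum_jm_j\big(\mathbb E\,\pi_j(v_j)\big)^{1/2}.$$

Compare with the joint law of $(v,\mathbb D)$ in which $m_j$ is set to zero. Under that law, $v_j$ is independent of $\mathbb D$, so $\pi_j(v_j)$ has mean $2^{-d_j}$. The likelihood ratio has second moment at most $(1+2m_j^2)^n\le e^{d_j/32}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\pi_j(v_j)\le\big(e^{d_j/32}2^{-d_j}\big)^{1/2}\le e^{-d_j/4}.$$
So the expectation of $\mathbb E_X[\eta_v\hat f]$ is at most $CB/\sqrt n$.

Summation by parts gives
$$\sum_j2^ja_j\ge\sum_j2^{j-1}s_{4^{j+1}}\ge\frac1{12}\sum_{16\le k\le n}\frac{s_k}{\sqrt k}.$$
This proves (i).

(ii) Let $\mathfrak R=\mathbb E\max_v\frac1n\sum_i\sigma_if_v(X_i)\le B$. By symmetrization, ERM over $\{f_v\}$ has expected regret at most $2\mathfrak R$ against $f_v$ in the problem above. Hence $\mathfrak R\ge cD_n-Cs_1/\sqrt n$.

Now let $Y=-B+\varepsilon$, with $\varepsilon$ independent of $X$. Let $\varepsilon=0$ with probability $\alpha=\mathfrak R/(4B)\le1/4$, and let $\varepsilon=\pm2B$ with probability $(1-\alpha)/2$ each. The unique conditional median is the constant $-B\in\mathcal F$, and every $f_v$ has excess risk $\alpha B=\mathfrak R/4$.

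Put $\chi_i=1$ if $\varepsilon_i=2B$, and $\chi_i=-1$ otherwise. Every ERM selects some $f_v$ whenever
$$\Delta:=\max_v\frac1n\sum_i\chi_i\big(f_v(X_i)+B\big)>0.$$
We may write $\chi_i=\sigma_i1_{\{\varepsilon_i\ne0\}}-1_{\{\varepsilon_i=0\}}$, with the signs independent of the indicators. Jensen's inequality over the indicators gives
$$\mathbb E\Delta\ge(1-\alpha)\mathfrak R-2\alpha B\ge\mathfrak R/4.$$
By bounded differences, $\mathrm{Var}(\Delta)\le4B^2/n$. If $\mathfrak R\ge12B/\sqrt n$, Chebyshev's inequality gives $\mathbb P(\Delta>0)\ge1/2$. In all cases, the expected excess risk is therefore at least $\mathfrak R/8-2B/\sqrt n$. □

## B. Proofs in Section 3

*Proof of Corollary 3.1.* If $l\ge k$ points are shattered, Sauer's lemma gives $2^l\le\binom dk(el/k)^k$. Hence $l\le Ck\log(ed/k)$. All shattering numbers are at most $B$, so Theorem 2.5 gives the upper bound.

For the lower bound with $d\ge2k$, take $k$ blocks of $\lfloor\log_2(d/k)\rfloor$ points. As features, use all sign patterns on a single block, extended by zero. Choosing one feature per block, with coefficient $B$, shatters all the points at margin $B$. For $d<2k$, use $k$ points and their indicators. In both cases Theorem 2.7 applies. □

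## C. Proofs in Section 4

*Proof of Corollary 4.1.* For $p\le2$, take $t=1/n$ and bound $V^2$ by $C\sum_{k\le n+1}k^{-2/p}$. For $p>2$,
$$V(t,\mathcal F|_{\mathbb X})^2\le C\sum_kk^{-2/p}e^{-ctk^{1/p}}\le C't^{2-p},$$
and we take $t=n^{-1/(p+2q-2)}$.

Shattering $k$ points at margin $\delta$ produces $2^k$ functions that are $2\delta$-separated in the supremum norm. A Hölder ball has supremum-norm entropy $\mathcal O(\delta^{-d/\varsigma})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Hence $s_k=\mathcal O(k^{-\varsigma/d})$. □

*Proof of Corollary 4.2.* The upper bound is the case $p=2$ of Corollary 4.1.

Let $\psi$ be the tent function supported on $[0,1]$. For a small absolute $c$ and any choice of signs, the function
$$x\mapsto c\sum_{0\le j\le\log_2n}2^{-j/2}\sum_{0\le l<2^j}\pm\psi(2^jx-l)$$
lies in $\mathcal F$, because $\sum_j2^{-j/2}\min\{1,2^j|x-x'|\}\le C|x-x'|^{1/2}$.

Comparing second and fourth moments gives
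$$\mathbb E\Big|\sum_i\sigma_i\psi(2^jX_i-l)\Big|\ge c\sqrt{n2^{-j}}\qquad\text{for }2^j\le n.$$
When the signs are chosen to match these sums, each $j$ contributes at least $c/\sqrt n$ to the Rademacher average. Summing over $j$ completes the proof. □
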